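# INTEGRALITY GAPS FOR VERTEX COVER SDPs ON FRANKL–RÖDL GRAPHS WITH MANY DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical tight instances for semidefinite relaxations of VERTEX COVER join two points of $\{-1,1\}^m$ when they lie at one exact, nearly antipodal, Hamming distance. We ask how many distances such an instance can use. Join points at any of the even distances $(1-\gamma_i)m$, where $0<\gamma_i<1$, and put $\gamma=\max\gamma_i$ and $\sigma=\sum\gamma_i$. We prove that if $\gamma\to0$ and $\sigma\to s\in(0,\infty)$, then the Lovász number divided by $2^m$ tends to a limit $\Psi(s)$ that depends on neither the number nor the spacing of the distances. Moreover $\Psi(s)\le 1/(1+\cosh 4\sqrt s)$, with equality whenever $\pi^2/(16s)$ is an odd integer.

The same parameter governs the Lovász–Schrijver hierarchy $LS_+$. After $r$ rounds the normalized value exceeds $1/2$ by $O(\sigma(1+\log r/\log(2\sigma/\gamma)))$. If $\gamma$ is below an absolute constant and no independent set has density above $1/4$, it exceeds $1/2$ by $\Omega(\min\{1,\sigma(1+\log r/\log m)\})$. These bounds match when $\sigma/\gamma\ge m^{\Omega(1)}$. As a consequence, for the standard SDP and for any fixed positive number of rounds, the integrality gap of these graphs tends to 2 if and only if $\sigma\to0$ and $\gamma\sqrt m\to\infty$.

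**Key words.** vertex cover, integrality gap, Lovász theta function, Lovász–Schrijver hierarchy, Blaschke product

**AMS subject classifications.** 68Q25, 90C22, 05C69, 30J10

## 1. Introduction.

In VERTEX COVER one seeks a smallest set of vertices that touches all edges of an $n$-vertex graph $G$. Linear programming approximates the optimum within a factor of 2. The standard semidefinite program (SDP) has value $n-\vartheta(G)$, where $\vartheta$ is the Lovász number [16], and Kleinberg and Goemans [14] showed that its integrality gap is still $2-o(1)$; see also Alon and Kahale [1]. This gap survives triangle inequalities [5], pentagonal inequalities [9], and a few levels of the Sherali–Adams SDP hierarchy [4]. Georgiou, Magen, Pitassi, and Tourlakis [8] proved that a gap of $2-\epsilon$ survives $\Omega(\sqrt{\log n/\log\log n})$ rounds of the system $LS_+$ of Lovász and Schrijver [17].

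These results rest on one family of graphs, named after Frankl and Rödl [6]. The vertices are the points of $\{-1,1\}^m$, and the edges are the pairs at distance exactly $(1-\gamma)m$. The usual explanation of the gap is geometric: every edge is nearly antipodal, so the SDP sees something close to a perfect matching.

This explanation is incomplete. It applies equally to the graph of all pairs at distance *at least* $(1-\gamma)m$. Yet, for the parameters of [8], the standard SDP has gap $1+o(1)$ on that graph (see section 4.3). The proof in [8] uses the exact distance in one place: its tensoring polynomial must attain its minimum at the inner product of an edge. With several distances, it would have to attain the same minimum at all of them. This suggests our question. *Which sets of distances preserve the gap, and what does each additional distance cost?*

We answer it for even distances. (A single odd distance gives a bipartite graph.) For distances $(1-\gamma_i)m$, the relevant parameter is the *total defect* $\sigma=\sum\gamma_i$.

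Our main result, Theorem 1, is a universality law. If $\gamma=\max\gamma_i$ tends to 0 and $\sigma\to s\in(0,\infty)$, then $\vartheta/n\to\Psi(s)$, where $\Psi$ is defined by an extremal problem for power series. Thus the SDP assigns the same asymptotic value to a solid band of distances and to any scattered set with the same total defect, even though the first graph has independent sets of constant density and the second need not. Theorem 2 evaluates $\Psi$ exactly at infinitely many points, where an optimal series is the integral of a Jacobi theta function. It also shows that $\Psi(s)=\frac12-2s+O(s^2)$ for small $s$ and $\Psi(s)=e^{-2s+O(\log s)}$ for large $s$.

Theorem 3 gives the two bounds on $LS_+$ stated in the abstract, and Corollary 1 classifies the tight instances. Already for one distance, with $\gamma\to0$ and $\gamma\sqrt m\to\infty$, the theorem places the number of rounds needed to push the gap below $2-c$ between $e^{\Omega(1/\gamma)}$ and $m^{O(1/\gamma)}$. Here $c$ is a small absolute constant. The bound in [8] was $\Omega(1/\gamma)$.

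Earlier work on several distances addresses other regimes. Kleitman [15] found the independence number when all distances above a threshold are forbidden, and Huang, Klurman, and Pohoata [10] extended this by spectral methods. Theta functions of such threshold graphs have been studied on the exponential scale in coding theory; see Polyanskiy [21]. The closest work to Theorem 1 is that of Oliveira and Vallentin [19]. They use the theta number on compact rank-one symmetric spaces to show that suitably separated forbidden distances force a density exponentially small in their number. Theorem 1 needs no separation and determines the limit itself.

For a single distance with constant $\gamma\le1/4$, Kauers, O'Donnell, Tan, and Zhou [12] showed that sum-of-squares proofs of degree $O(1/\gamma)$ close the gap. This gives no upper bound for the weaker system $LS_+$. Finally, a recent preprint [20] proves that VERTEX COVER is NP-hard to approximate within any factor below 2. That result concerns the worst case over all graphs, whereas we determine what the relaxations do on the classical family.

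**Organization of the paper.** Section 2 collects notation and tools, and section 3 describes the ideas. The limit law is proved in section 4 and the bounds for $LS_+$ in section 5. Section 6 lists what remains open.

## 2. Definitions, notation, and tools.

### 2.1. Frankl–Rödl graphs with many distances.

Let $V=\{-1,1\}^m$, $n=2^m$, and $t_{uv}=u\cdot v/m$. Expectations over vertices are uniform, and $\alpha$ denotes the independence number.

DEFINITION 1. *Let $D\subseteq\{1,\dots,m-1\}$ be nonempty, with $m-k$ even for all $k\in D$. The graph $G_m^D$ on $V$ joins $u$ and $v$ when $d_H(u,v)=m-k$ for some $k\in D$. We put*
$$\gamma=\max_{k\in D}\frac km,\qquad \sigma=\sum_{k\in D}\frac km .$$

On an edge we have $t_{uv}=2k/m-1$ for some $k\in D$. Note that $\gamma\ge1/m$, so $\gamma\to0$ forces $m\to\infty$. We use the following form of the Frankl–Rödl theorem, which Appendix A derives from known results.

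LEMMA 1. *Let $m\to\infty$. If $\alpha(G_m^D)=o(n)$, then $\gamma\sqrt m\to\infty$. The converse holds when $\gamma\le1/8$.*

### 2.2. The standard SDP and spectra.

The ratio $\vartheta(G)/n$ is the maximum of $\mathbb E_{u,v}Z_{uv}$ over positive semidefinite (PSD) matrices $Z$ that vanish on edges and satisfy $\mathbb E_uZ_{uu}=1$ [16]. We call such matrices *feasible*. Since $G_m^D$ has a perfect matching, $\vartheta\le n/2$.

Let $\chi_S(u)=\prod_{i\in S}u_i$. The normalized Krawtchouk polynomial $\kappa_j$ has degree $j$, and $\kappa_j(d)$ is the mean of $\chi_S(u)$, for $|S|=j$, over points $u$ with $d$ negative coordinates. We use the standard identities
$$\kappa_j(m-d)=(-1)^j\kappa_j(d),\qquad \kappa_{m-j}(d)=(-1)^d\kappa_j(d),\qquad \kappa_j(d)=\kappa_d(j),$$
and, with $t=1-2z/m$, the recurrence
$$t\,\kappa_i(z)=(1-i/m)\kappa_{i+1}(z)+(i/m)\kappa_{i-1}(z).$$
The recurrence shows that $\kappa_j(mw)\to(1-2w)^j$ for fixed $j$ and $w$ as $m\to\infty$. It also identifies the zeros of $\kappa_j$, in the variable $t$, with the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i(m+1-i)}/m$, $1\le i<j$. Hence these zeros are real and satisfy
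$$t^2\le\max_{0\le i<j}\frac{4i(m+1-i)}{m^2}. \tag{1}$$

DEFINITION 2. *A* spectrum *is a sequence $(c_j)_{0\le j\le m/2}$ of nonnegative numbers with sum 1 such that*
$$\sum_j(-1)^jc_j\kappa_j(k)=0\qquad\text{for all }k\in D. \tag{2}$$

Put $\deg S=\min\{|S|,m-|S|\}$ and $\widehat Z(S)=\mathbb E_{u,v}\,\chi_S(u)Z_{uv}\chi_S(v)$. The next fact is the usual passage to Delsarte's linear program [23].

FACT 1. *If $Z$ is feasible, then $c_j=\sum_{\deg S=j}\widehat Z(S)$ is a spectrum with $c_0\ge\mathbb E_{u,v}Z_{uv}$.*

Indeed, $\sum_S\widehat Z(S)\chi_S(w)=\mathbb E_uZ_{u,uw}$, where $uw$ is the coordinatewise product. Taking $w=(1,\dots,1)$ shows that the $c_j$ sum to 1. Averaging over all $w$ with $m-k$ negative coordinates gives (2), because $m-k$ is even.

### 2.3. The Lovász–Schrijver system.

We use the variables $x_u=1-y_u$, where $y$ is a fractional vertex cover. Let $K_0$ be the set of $x\in[0,1]^V$ with $x_u+x_v\le1$ on all edges.

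A vector $x\in K_{r-1}$ belongs to $K_r$ if there is a PSD matrix $\Sigma$ with $\Sigma_{uu}=x_u(1-x_u)$ such that, whenever $0<x_u<1$, both *conditioned vectors*
$$x+\frac{\Sigma_u}{x_u},\qquad x-\frac{\Sigma_u}{1-x_u} \tag{3}$$
lie in $K_{r-1}$. Here $\Sigma_u$ is the $u$th column of $\Sigma$. This is the usual definition of $LS_+$, with $\Sigma$ the Schur complement of the corner entry of the protection matrix. The sets $K_r$ are compact and convex, and $xx^T+\Sigma$ vanishes on edges.

We write the value of the $r$-round VERTEX COVER relaxation as $(\frac12+\varepsilon_r)n$. Thus
$$\tfrac12-\varepsilon_r=\max_{x\in K_r}\mathbb E_ux_u,$$
and this is at most $\vartheta/n$ for $r\ge1$.

DEFINITION 3. *A $p$-vector is a vector in $K_0$ with all entries in $\{0,p,1\}$.*

The following lemma is the rounding argument of Schoenebeck, Trevisan, and Tulsiani [22], also used in [8]. We state it under a weaker hypothesis than their saturation condition. Appendix B contains the proof.

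LEMMA 2. *Let $0<q\le1/2$ and $z\in[0,1]^V$. Suppose that every edge $uv$ satisfies*
$$\tfrac12(z_u+z_v)-\left(\tfrac12-q\right)|z_u-z_v|\le q. \tag{4}$$
*Then $z$ is a convex combination of $q$-vectors.*

Note that (4) holds automatically if $z_u=0$ or $z_v=0$.

### 2.4. Power series and tensoring.

For a power series, or a Fourier series on the unit circle, $\|h\|$ denotes the sum of the absolute values of its coefficients. This norm is submultiplicative. A *positive series* is a power series with nonnegative coefficients and finite norm.

Tensoring, as in [5, 8], shows that the matrix $(f(t_{uv}))$ is PSD for every positive series $f$. Applying this to both $f$ and $f-f(0)$ gives the following.

FACT 2. *If a nonzero positive series $f$ vanishes at $2k/m-1$ for all $k\in D$, then $\vartheta(G_m^D)/n\ge f(0)/f(1)$.*

Small negative coefficients can be removed without moving any zero.

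LEMMA 3. *Let $f$ be a positive series with $f(0)=1$, and let $h$ be a real power series with $h(0)=0$ and $\|h\|\le1/2$. There is a positive series $f^*$ with $f^*(0)=1$ and $\|f^*-f\|\le4\|f\|\|h\|$ that has the same zeros and signs as $f+h$ on $[-1,1]$.*

*Proof.* Obtain $h^\#$ from $h$ by taking absolute values of the coefficients, and put
$$f^*=\frac{f+h}{1-h^\#}=1+\frac{(f-1)+(h+h^\#)}{1-h^\#}.$$
The second expression has nonnegative coefficients. The denominator is positive on $[-1,1]$, and $f^*-f=(h+fh^\#)/(1-h^\#)$. ∎

We estimate norms by the Carlson–Beurling inequality. For a continuously differentiable $h$ on the circle and $0<\Lambda\le1$, Cauchy–Schwarz with weights $1+\Lambda^2j^2$ gives
$$\|h\|^2\le5\left(\Lambda^{-1}\|h\|_2^2+\Lambda\|h'\|_2^2\right), \tag{5}$$
where $\|\cdot\|_2$ refers to normalized arc length.

For $1/2\le a<1$ define
$$b_a(t)=\frac{t+a}{1+at}=1+\frac{(1-a)(t-1)}{1+at},\qquad e_a(t)=\frac{1+b_a(t)}2=\frac{1+a}2\cdot\frac{1+t}{1+at}.$$
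On the unit circle $|b_a|=1$ and $|e_a|\le1$. Writing $\omega=|1+t|$, we have there
$$|1+at|=\sqrt{(1-a)^2+a\omega^2}\ge\max\{1-a,\ \omega/2\}. \tag{6}$$

DEFINITION 4. *Let $s>0$. A positive series $f$ is $s$-flat if*
$$\limsup_{t\downarrow-1}\,(1+t)\log|f(t)|\le-4s .$$
*We let $\Psi(s)$ be the supremum of $f(0)/f(1)$ over nonzero $s$-flat series.*

Put $S_s(t)=\exp\left(-2s\frac{1-t}{1+t}\right)$. This function has modulus 1 on the unit circle away from $-1$.

FACT 3. *If $f$ is $s$-flat, then $|f|\le f(1)|S_s|$ in the unit disc.*

To see this, substitute $\zeta=(1-t)/(1+t)$ and take $0<s'<s$. The function $fe^{2s'\zeta}$ has exponential type in the right half-plane. It is bounded on the positive real axis, and bounded by $f(1)$ on the imaginary axis. The Phragmén–Lindelöf principle, applied in each quadrant and then in the half-plane, bounds it by $f(1)$. Now let $s'\to s$.

## 3. Overview of the proof.

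By Fact 2, a positive series with a zero at each point $2k/m-1$ gives an SDP solution. A bounded analytic function with these zeros is divisible by the Blaschke product $\prod_{k\in D}b_{1-2k/m}$. When $\gamma\to0$ and $\sigma\to s$, this product converges to $S_s$. The individual zeros merge into one zero of infinite order at $-1$, whose strength is the total defect. This is why only $\sigma$ matters.

Two steps turn this observation into Theorem 1. First, we must split the zero of a flat series into the prescribed zeros while keeping the coefficients nonnegative. We replace the factor $S_s$ by the Blaschke product and then apply Lemma 3. Second, we must handle SDP solutions that do not come from tensoring. These involve Krawtchouk polynomials of degree close to $m/2$, which are very large off the real axis. They are, however, tiny at the points of $D$, so we can replace them by small analytic functions that agree with them on almost all of $D$, measured by defect.

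For $LS_+$ we keep the induction of [8], but we apply the tensoring series to $t_{uv}^\ell$ for an odd $\ell$. This multiplies the total defect by about $\ell$. In return, Lemma 2 makes the loss per round exponentially small in $\ell$. Conversely, $m^{O(\ell)}$ rounds of conditioning push a constant fraction of the spectrum to degree at least $\ell$, and the Blaschke product shows that this costs $\Omega(\min\{1,\ell\sigma\})$.

## 4. Main theorem.

The limit law follows from two lemmas, one for each of the steps just described.

LEMMA 4. *For every $0<\delta<1$ there is $0<\rho<10^{-3}$ such that the following holds whenever $\gamma\le\rho/2$. Put*
$$\Omega=\{w\in\mathbb C:|w-\rho|<\rho\},\qquad D'=\{k\in D:k>\delta\sqrt{\sigma m}\}.$$
*The set $D'$ is nonempty, and:*

(a) *For $0\le j\le m/2$ there is an analytic function $\phi_j$ on $\Omega$, real on the real axis, with $|\phi_j|\le1$ and $\phi_j(k/m)=\kappa_j(k)$ for all $k\in D'$. The indices split into* low *and* high *ones, and all $j\le m/4$ are low. For low $j$ we have $\phi_j(w)=\kappa_j(mw)$, and $|\phi_j(w)|\le e^{-jw}$ for $0<w\le\rho$. For high $j$ we have $|\phi_j|\le\frac43\,4^{-\min D'}\le\frac13$.*

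(b) *If $F$ is analytic on $\Omega$, $|F|\le1$, and $F(k/m)=0$ for all $k\in D'$, then*
$$|F(w)|\le\exp\left(-(1-\delta^2)\,\sigma\,\frac{2-w/\rho}{w+\gamma}\right)\qquad\text{for }\gamma\le w\le\rho .$$

LEMMA 5. *Consider a sequence of graphs with $\gamma\to0$ and $\sigma\to s\in(0,\infty)$. Let $f$ be $s$-flat with $f(0)=1$, and let $\xi>0$. For all but finitely many of the graphs there is a positive series $f^*$ with $f^*(0)=1$, $\|f^*-f\|\le\xi$, and $f^*(2k/m-1)=0$ for all $k\in D$.*

THEOREM 1. *For any sequence of graphs $G_m^D$ with $\gamma\to0$ and $\sigma\to s\in(0,\infty)$,*
$$\vartheta(G_m^D)/2^m\longrightarrow\Psi(s).$$

*Proof.* Lemma 5 and Fact 2 give $\liminf\vartheta/n\ge\Psi(s)$.

For the other direction, use Fact 1 to choose for each graph a spectrum with $c_0\ge\vartheta/n$. Pass to a subsequence along which $\vartheta/n$ tends to its upper limit and each $c_j$ tends to a limit $f_j$. The positive series $f(t)=\sum f_jt^j$ has $f(1)\le1$ and $f(0)\ge\limsup\vartheta/n$. It therefore suffices to show that $f$ is $s$-flat.

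Fix $\delta$, take $\rho$ from Lemma 4, and fix $0<w\le\rho$. The function $F=\sum_j(-1)^jc_j\phi_j$ is bounded by 1, and by (2) it vanishes at $k/m$ for $k\in D'$. The total contribution of the high indices tends to 0, because $\min D'\to\infty$. The low terms at $w$ are dominated by $e^{-jw}$. Hence
$$F(w)\longrightarrow\sum_j(-1)^jf_j(1-2w)^j=f(2w-1).$$
Lemma 4(b) now gives
$$|f(2w-1)|\le\exp\left(-(1-\delta^2)s\left(\frac2w-\frac1\rho\right)\right).$$
With $1+t=2w$, this shows that the upper limit in Definition 4 is at most $-4s(1-\delta^2)$. Since $\delta$ was arbitrary, $f$ is $s$-flat. ∎

### 4.1. Proof of Lemma 4: Interpolating Krawtchouk polynomials.

The positive integers up to $x$ sum to at most $x^2$, and every $k\in D'$ satisfies $1/k\le k/(\delta^2\sigma m)$. Therefore
$$\sum_{k\in D'}\frac km\ge(1-\delta^2)\sigma,\qquad\sum_{k\in D'}\frac1k\le\delta^{-2}. \tag{7}$$
In particular $D'$ is nonempty. Set $\eta=\frac1{16}\exp(-5-3\delta^{-2})$ and $\rho=\eta^2/8$. Then $m\ge1/\gamma\ge16/\eta^2$.

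For $k\in D'$ put $w_k=k/m$ and
$$\beta_k(w)=\frac{w-w_k}{w+w_k-ww_k/\rho}.$$
The substitution $\zeta=1/w-1/(2\rho)$ maps $\Omega$ onto the right half-plane and turns $\beta_k$ into $(\zeta_k-\zeta)/(\zeta_k+\zeta)$, where $\zeta_k>0$ is the image of $w_k$. Thus $\beta_k$ is the Blaschke factor of $\Omega$ at $w_k$.

A function $F$ as in (b) satisfies $|F|\le\prod_{k\in D'}|\beta_k|$ by the maximum principle. For $\gamma\le w\le\rho$,
$$0\le\beta_k(w)=1-\frac{w_k(2-w/\rho)}{w+w_k-ww_k/\rho}\le\exp\left(-w_k\,\frac{2-w/\rho}{w+\gamma}\right).$$
Together with (7), this proves (b).

For (a), call $j$ low if $j\le(1-\eta)m/2$, and high otherwise.

*Low indices.* For $i<j$ we have $m+1-2i\ge\eta m+3$, so
$$4i(m+1-i)=(m+1)^2-(m+1-2i)^2\le m^2\left(1-\eta^2+\frac2m\right)\le m^2\left(1-\frac{\eta^2}2\right).$$
By (1), the zeros of $\kappa_j$ satisfy $|t|\le1-\eta^2/4=1-2\rho$. Consequently
$$\kappa_j(mw)=\prod_{i=1}^j\left(1-\frac w{z_i}\right)\qquad\text{with all }z_i\in[\rho,1].$$
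Each factor has modulus at most 1 on $\Omega$, and lies in $[0,e^{-w}]$ when $0<w\le\rho$. So $\phi_j(w)=\kappa_j(mw)$ has the required properties.

*High indices.* Here $0\le1-2j/m<\eta$. For $k\in D$, the zeros of $\kappa_k$ satisfy $|t|\le2\sqrt\gamma\le\eta$ by (1). Factoring $\kappa_k$, which equals 1 at $t=1$, gives
$$|\kappa_j(k)|=|\kappa_k(j)|\le\left(\frac{2\eta}{1-\eta}\right)^k\le(4\eta)^k. \tag{8}$$

For $k\in D'$ let $B_k=\prod_{l\in D'\setminus\{k\}}\beta_l$. We have $|\beta_l(w_k)|\ge|k-l|/(k+l)$. Since $(k-1)!\ge(k/e)^{k-1}$, the factors with $l<2k$ have product at least
$$\frac{((k-1)!)^2}{(3k)^{2k-2}}\ge(3e)^{-2(k-1)}\ge e^{-5k}$$
in absolute value. A factor with $l\ge2k$ has absolute value at least $e^{-3k/l}$. By (7),
$$|B_k(w_k)|\ge\exp\left(-k(5+3\delta^{-2})\right)=(16\eta)^k. \tag{9}$$
Define
$$\phi_j=\sum_{k\in D'}\kappa_j(k)\,\frac{B_k}{B_k(w_k)} .$$
This function takes the required values, and (8) and (9) give $|\phi_j|\le\sum_{k\in D'}4^{-k}\le\frac43\,4^{-\min D'}$. ∎

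### 4.2. Proof of Lemma 5: Splitting a boundary zero.

We first damp $f$ near $-1$. This approximate identity argument is standard in the ideal theory of absolutely convergent power series; see Kahane [11].

Since $\|(1+t)/(1+at)\|=2$, we have $\|e_a\|\le2$ and $\|(1+t)(e_a-1)\|\le2(1-a)$. Flatness implies $f(-1)=0$, so $f$ is a norm limit of polynomials divisible by $1+t$. It follows that $\|fe_a-f\|\to0$ as $a\to1$, and hence that $\|fe_a^3-f\|\to0$.

Fix $a$. Put $B=\prod_{k\in D}b_{a_k}$ with $a_k=1-2k/m$, and define
$$\tilde f=fe_a^3\,\frac B{S_s},\qquad H=e_a^3\left(\frac B{S_s}-1\right).$$
By Fact 3, $\tilde f$ is bounded and analytic in the disc. It has real coefficients and vanishes at all points $2k/m-1$, $k\in D$. Its boundary function is $fe_a^3+fH$.

We claim that the Fourier series of $H$ satisfies $\|H\|\to0$ along the sequence of graphs. We have $\sum(1-a_k)\to2s$ and $\max(1-a_k)\to0$. So at each point $t\ne-1$ of the circle,
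$$B(t)\to S_s(t),\qquad \frac{B'(t)}{B(t)}=\sum_{k\in D}\frac{1-a_k^2}{(t+a_k)(1+a_kt)}\to\frac{4s}{(1+t)^2}=\frac{S_s'(t)}{S_s(t)}.$$
Thus $H$ and $H'$ tend to 0 pointwise away from $-1$.

By (6), $|B'|+|S_s'|=O(\omega^{-2})$ uniformly along the sequence. Since $a$ is fixed, $|e_a^3|=O(\omega^3)$ and $|(e_a^3)'|=O(\omega^2)$. Hence $|H|=O(\omega^3)$ and $|H'|=O(\omega)$ uniformly. In particular $H$, extended by $H(-1)=0$, is continuously differentiable on the circle. Dominated convergence and (5) with $\Lambda=1$ prove the claim.

We conclude that $\|\tilde f-f\|$ is as small as we wish, if we first choose $a$ close to 1 and then go far enough along the sequence. Write $\tilde f/\tilde f(0)=f+h$ and apply Lemma 3. ∎

### 4.3. Evaluating the limit.

Let $\Phi$ be the standard normal distribution function.

THEOREM 2. *For all $s>0$,*
$$\Phi(-2\sqrt s)\le\Psi(s)\le\min\left\{e^{-2s},\ \frac1{1+\cosh4\sqrt s}\right\}.$$
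*If $\pi^2/(16s)$ is an odd integer, then $\Psi(s)=1/(1+\cosh4\sqrt s)$. In particular, $\Psi(s)=\frac12-2s+O(s^2)$ as $s\to0$, and $\Psi(s)=e^{-2s+O(\log s)}$ as $s\to\infty$.*

*Proof.* The bound $e^{-2s}$ is Fact 3 at $t=0$. For the other two bounds, Theorem 1 lets us choose convenient graphs. Take $m$ and $N$ odd with $N/\sqrt m\to2\sqrt s$, and let $D=\{1,3,\dots,N\}$. Then $\sigma=(N+1)^2/(4m)\to s$.

The points with fewer than $(m-N)/2$ negative coordinates form an independent set whose density tends to $\Phi(-2\sqrt s)$. This gives the lower bound.

The polynomials $\kappa_k(z)$, $k\in D$, span the odd polynomials of degree at most $N$ in $1-2z/m$. Let $T_N$ be the Chebyshev polynomial. By (2) and the identity $\kappa_j(k)=\kappa_k(j)$, every spectrum satisfies
$$\sum_j(-1)^jc_j\,T_N\left(\frac{m-2j}{m-2}\right)=0.$$
For $j\ge1$ the argument of $T_N$ lies in $[0,1]$, so $c_0T_N(\frac m{m-2})\le1-c_0$. Since $T_N(\frac m{m-2})\to\cosh4\sqrt s$, the second upper bound follows.

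Now let $s=\pi^2/(16y)$ with $y$ odd. Put $x=4\sqrt s=\pi/\sqrt y$ and consider the positive series
$$f(t)=1+\frac{\sinh x}x\sum_{l\in\mathbb Z}\frac{t^{1+yl^2}}{1+yl^2}.$$
The classical sums
$$\sum_{l\in\mathbb Z}\frac1{1+yl^2}=x\coth x,\qquad\sum_{l\in\mathbb Z}\frac{(-1)^l}{1+yl^2}=\frac x{\sinh x}$$
give $f(1)=1+\cosh x$ and, because $y$ is odd, $f(-1)=0$. By Poisson summation, for $\tau>0$,
$$\frac x{\sinh x}\,f'(-e^{-\tau})=\sum_{l\in\mathbb Z}(-1)^le^{-yl^2\tau}=\sqrt{\frac\pi{y\tau}}\sum_{l\in\mathbb Z}e^{-\pi^2(l+1/2)^2/(y\tau)}.$$
As $\tau\to0$ this is $O(\tau^{-1/2}e^{-4s/\tau})$, and $\tau\sim1+t$ for $t=-e^{-\tau}$. Integrating from $-1$ shows that $f$ is $s$-flat. Hence $\Psi(s)\ge1/(1+\cosh x)$.

Finally, $\Psi$ is nonincreasing, and consecutive points $\pi^2/(16y)$ near a small $s$ are $O(s^2)$ apart. This gives the expansion at 0. The estimate at infinity follows from the Gaussian tail. ∎

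If $\gamma\to0$ and $\sigma\to\infty$, then $\vartheta=o(n)$. Indeed, for any $s$ we can pass to subsets of $D$ with total defect tending to $s$, and deleting edges does not decrease $\vartheta$. This applies to the full band of distances mentioned in the introduction, for which $\sigma\sim\gamma^2m/4$.

## 5. Many rounds of $LS_+$.

In this section $\rho$ is the absolute constant given by Lemma 4 for $\delta=1/2$. The first lemma below is the inductive step of the construction. The other two give the converse.

LEMMA 6. *There is an absolute constant $C_1$ with the following property. Let $\ell$ be a positive odd integer, let $1\le r\le(2\sigma/\gamma)^\ell$, and suppose that $\epsilon=C_1\ell\sigma<1/4$. Let $p>0$ and $q=p+\epsilon/r\le\frac12-\epsilon$. For every $p$-vector $x$ there is a PSD matrix $\Sigma$ with $\Sigma_{uu}=x_u(1-x_u)$ such that $x$ and all conditioned vectors* (3) *are convex combinations of $q$-vectors.*

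LEMMA 7. *Let $\gamma\le\rho/2$, and let $\ell$ be an integer with $1\le\ell\le\rho/\gamma$. Every spectrum with $\sum_{j\ge\ell}c_j\ge\frac14(1-c_0)$ satisfies*
$$\tfrac12-c_0\ge\frac\rho{128}\min\{1,\ell\sigma\}.$$

LEMMA 8. *Let $\ell\ge1$ be an integer. Suppose that $\alpha(G_m^D)\le n/4$, $r\ge1024m^\ell$, and $0<\varepsilon_r\le1/32$. Then there is a spectrum with $c_0\ge\frac12-2\varepsilon_r$ and $\sum_{j\ge\ell}c_j\ge\frac14(1-c_0)$.*

THEOREM 3. *There are absolute constants $C,c,\gamma_0>0$ such that the following hold for every graph $G_m^D$ and every $r\ge1$.*

(a) *We have*
$$\varepsilon_r\le C\sigma\left(1+\frac{\log r}{\log(2\sigma/\gamma)}\right).$$

(b) *If $\gamma\le\gamma_0$, then $\varepsilon_r\ge\frac12-\vartheta/n\ge c\min\{1,\sigma\}$.*

(c) *If $\gamma\le\gamma_0$ and $\alpha(G_m^D)\le n/4$, then*
$$\varepsilon_r\ge c\min\left\{1,\ \sigma\left(1+\frac{\log r}{\log m}\right)\right\}.$$

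*Proof.* (a) Let $\ell$ be the least positive odd integer with $(2\sigma/\gamma)^\ell\ge r$, and put $\epsilon=C_1\ell\sigma$. It suffices to show that $\varepsilon_r\le2\epsilon$. This is trivial if $\epsilon\ge1/4$. Otherwise put $p_i=\frac12-\epsilon-i\epsilon/r$. By Lemma 6 and induction, every $p_i$-vector lies in $K_i$ for $0\le i\le r$. In particular the constant vector $\frac12-2\epsilon$ lies in $K_r$.

(b) Take $\gamma_0=\rho/2$, and apply Fact 1 and Lemma 7 with $\ell=1$.

(c) Put $L=\log r/\log m$. If $L<2$ the claim follows from (b), after decreasing $c$. So assume that $L\ge2$ and, as we may, that $\varepsilon_r\le1/32$. By (b), $\varepsilon_r>0$. Let
$$\ell=\min\{\lfloor L\rfloor-1,\ \lfloor\rho/\gamma\rfloor\}.$$
Since $m\ge2/\rho>1024$, we have $r\ge1024m^\ell$. Lemmas 8 and 7 give $2\varepsilon_r\ge\frac\rho{128}\min\{1,\ell\sigma\}$. To finish, note that $\lfloor L\rfloor-1\ge(1+L)/4$ and $\lfloor\rho/\gamma\rfloor\sigma\ge\rho/2$. ∎

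COROLLARY 1. *Fix $r\ge1$. For a sequence of graphs $G_m^D$ with $m\to\infty$, the following are equivalent:*

1. *the integrality gap of the standard SDP on these graphs tends to 2;*
2. *their integrality gap after $r$ rounds of $LS_+$ tends to 2;*
3. *$\sigma\to0$ and $\gamma\sqrt m\to\infty$.*

*Proof.* Statement 3 implies statement 2 by Lemma 1 and Theorem 3(a). Statement 2 implies statement 1 because $\frac12-\varepsilon_r\le\vartheta/n\le\frac12$.

Statement 1 means that $\alpha/n\to0$ and $\vartheta/n\to1/2$. Lemma 1 gives $\gamma\sqrt m\to\infty$, and Theorem 3(b) gives $\sigma\to0$ once we know that $\gamma\to0$.

To see that $\gamma\to0$, let $k=\gamma m$ and $d=m-k$. Two steps of length $d$ can flip any prescribed even set of at most $2\min\{k,d\}$ coordinates. So one step can be undone by an even number of steps, at most $2+1/\gamma$, and the graph contains an odd cycle of length $g\le3+1/\gamma$. The graph is vertex-transitive, so [16] gives
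$$n/\vartheta(G)=\vartheta(\overline G)\ge\vartheta(\overline{C_g})=1+1/\cos(\pi/g).$$
The left side tends to 2. Hence $g\to\infty$ and $\gamma\to0$. ∎

### 5.1. Proof of Lemma 6.

We need a version of the useful polynomials of [8] that has many minima. It is constructed in section 5.2.

LEMMA 9. *There are absolute constants $C_0,\Lambda_0>0$ with the following property. Let $t_1,\dots,t_N\in(0,1)$ satisfy $\Lambda=\sum(1-t_i)\le\Lambda_0$. There is a positive series $P$ with $P(0)=0$ and $\|P-t\|\le C_0\Lambda$ such that $P\ge-1$ on $[-1,1]$ and $P(-t_i)=-1$ for all $i$.*

Take $C_1=\max\{8,8C_0,1/\Lambda_0\}$. Then $\gamma\le\sigma<1/32$. Apply Lemma 9 to the points $(1-2k/m)^\ell$, $k\in D$, for which $\Lambda\le2\ell\sigma\le\Lambda_0$. We obtain $\|P-t\|\le\epsilon/4$. As $P(0)=0$, this gives
$$|P(t)-t|\le\tfrac\epsilon4|t|\qquad\text{on }[-1,1]. \tag{10}$$

Let $\lambda=p/(1-p)\le(1-2\epsilon)/(1+2\epsilon)$. Then $\lambda P(1)\le1$, so the matrix
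$$W_{uv}=\lambda P(t_{uv}^\ell)+(1-\lambda P(1))\,\mathbf 1[u=v]$$
is PSD with unit diagonal. Its entries lie in $[-\lambda,1]$. Since $\ell$ is odd, they equal $-\lambda$ on edges.

Let $U=\{u:x_u=p\}$. Put $\Sigma=p(1-p)W$ on $U\times U$, and $\Sigma=0$ elsewhere. The vector $x$ itself satisfies (4). By Lemma 2, it remains to check (4) for the vectors $z$ obtained by conditioning on some $i\in U$. These agree with $x$ outside $U$, and on $U$ they are
$$z_v=p+(1-p)W_{iv}\qquad\text{and}\qquad z_v=p-pW_{iv},$$
respectively. All entries lie in $[0,1]$.

An edge not contained in $U$ has an endpoint where $x$, and hence $z$, is 0. An edge $iv$ inside $U$ has $z_v=0$ in the first case and $z_i=0$ in the second. All these edges satisfy (4).

Now let $uv$ be an edge inside $U\setminus\{i\}$. Put
$$A=P(t_{iu}^\ell),\qquad A'=P(t_{iv}^\ell),\qquad M=\max\{|t_{iu}|,|t_{iv}|\}.$$
Then $z_u=p+\mu A$ and $z_v=p+\mu A'$ with $\mu\in\{p,-p\lambda\}$. Since $\frac12-q\ge\epsilon$, the left side of (4) is at most $p+|\mu|X$, where
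$$X=\tfrac12|A+A'|-\epsilon|A-A'| .$$
It suffices to show that $X\le\epsilon/r$.

The points $u$ and $v$ agree in at most $\gamma m$ coordinates, so $|t_{iu}+t_{iv}|\le2\gamma$. By (10) and the mean value theorem,
$$|A+A'|\le2\gamma\ell M^{\ell-1}+\tfrac\epsilon2M^\ell .$$
Also by (10),
$$|A-A'|\ge2\max\{|A|,|A'|\}-|A+A'|\ge M^\ell-|A+A'| .$$
Therefore
$$X\le|A+A'|-\epsilon M^\ell\le M^{\ell-1}\left(2\gamma\ell-\tfrac\epsilon2M\right).$$
The right side can be positive only if $M<4\gamma\ell/\epsilon$. In that case it is at most
$$\frac\epsilon2\left(\frac{4\gamma\ell}\epsilon\right)^\ell\le\frac\epsilon2\left(\frac\gamma{2\sigma}\right)^\ell\le\frac\epsilon r .\qquad∎$$

### 5.2. Proof of Lemma 9: Constructing a series with many minima.

We use a damped Blaschke product, a device taken from Newman's proof of the Markov inequality for Müntz polynomials [18]. We square the product to obtain minima, and use Lemma 3 to obtain nonnegative coefficients. All implied constants here are absolute.

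Assume $\Lambda\le1/2$, and put
$$Q=e_{1-\Lambda}\prod_{i=1}^Nb_{t_i}^2 .$$
Then $(1+t)Q$ is nonnegative on $[-1,1]$ and vanishes at every $-t_i$. The function $Q$ is a product of factors
$$q_j=1+\frac{\mu_j(t-1)}{1+a_jt},\qquad 1-\Lambda\le a_j<1,\qquad\mu_j>0,\qquad\mu:=\sum_j\mu_j=\tfrac52\Lambda,$$
each bounded by 1 on the unit circle. We claim that
$$R=(1+t)(Q-1)-\mu(t-1)$$
satisfies $\|R\|=O(\Lambda)$. We work on the circle, with $\omega=|1+t|$ and $\psi=\min\{1,\Lambda/\omega\}$.

*The size of $R$.* By (6), $\sum|q_j-1|=O(\Lambda/\omega)$. Telescoping the product gives
$$|Q-1|=O(\psi),\qquad\Big|Q-1-\sum_j(q_j-1)\Big|\le\Big(\sum_j|q_j-1|\Big)^2=O(\Lambda^2/\omega^2).$$
The identity
$$R=(1+t)\Big[Q-1-\sum_j(q_j-1)\Big]+\sum_j\mu_j(t-1)\frac{(1-a_j)t}{1+a_jt}$$
then shows that $|R|=O(\Lambda^2/\omega)$. For $\omega\le\Lambda$, the definition of $R$ gives $|R|=O(\Lambda)$. Hence $|R|=O(\Lambda\psi)$.

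*The size of $R'$.* We have $q_j'=\mu_j(1+a_j)/(1+a_jt)^2$. By (6), the damping factor satisfies
$$|e_{1-\Lambda}|\le\min\{1,\omega/\Lambda\},\qquad\omega|e_{1-\Lambda}'|=O(\psi).$$
The absolute values of the derivatives of the other factors sum to $O(\Lambda/\omega^2)$. Thus
$$\omega|Q'|\le O(\psi)+\min\{1,\omega/\Lambda\}\cdot O(\Lambda/\omega)=O(\psi).$$
Since $\psi\ge\Lambda/2$, we get $R'=(Q-1)+(1+t)Q'-\mu=O(\psi)$.

As $\|\psi\|_2^2=O(\Lambda)$, inequality (5) proves the claim.

It follows that $(1+t)Q/Q(0)=1+t+h$ with $h(0)=0$ and $\|h\|=O(\Lambda)$. If $\Lambda_0$ is small enough, we can apply Lemma 3 with $f=1+t$. The series $P=f^*-1$ has all the required properties. ∎

### 5.3. Proof of Lemma 7.

By (2), $c_0<1$. Take the functions $\phi_j$ of Lemma 4, and put
$$\lambda=\frac{c_0}{1-c_0},\qquad g=\frac1{1-c_0}\sum_{j\ge1}(-1)^jc_j\phi_j .$$
Then $|g|\le1$ on $\Omega$, and $g(k/m)=-\lambda$ for $k\in D'$.

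Let $w=\rho/\ell$, so that $\gamma\le w\le\rho$. For every $j\ge\ell$, low or high, $|\phi_j(w)|\le e^{-\rho}$. These indices carry at least a quarter of the weight in $g$, so
$$|g(w)|\le1-\tfrac14(1-e^{-\rho})\le1-\rho/8 .$$
By the maximum principle $|g|<1$ throughout $\Omega$. In particular $\lambda<1$, that is, $c_0<1/2$.

The function $F=(g+\lambda)/(1+\lambda g)$ satisfies the hypotheses of Lemma 4(b). Hence
$$F(w)\le\exp\left(-\frac{3\sigma}{8w}\right)\le e^{-\ell\sigma}.$$
On the other hand,
$$1-F(w)=\frac{(1-\lambda)(1-g(w))}{1+\lambda g(w)}\le\frac{16(1-\lambda)}\rho\le\frac{64}\rho\left(\frac12-c_0\right).$$
The lemma follows because $1-e^{-x}\ge\frac12\min\{1,x\}$. ∎

### 5.4. Proof of Lemma 8.

We reduce correlations by conditioning, as in the work of Barak, Raghavendra, and Steurer [3]. A potential function preserves the objective value. Write $\epsilon=\varepsilon_r$ and $\bar x=\mathbb E_ux_u$, and put
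$$J(x)=\bar x+\epsilon\,\mathbb E_ux_u^2 .$$

Let $x\in K_i$ with $i\ge1$, and let $\Sigma$ be its matrix. Choose $u$ uniformly. If $0<x_u<1$, move to the two vectors (3) with probabilities $x_u$ and $1-x_u$. Otherwise $\Sigma_u=0$, and we stay at $x$. The new vector lies in $K_{i-1}$ and has mean $x$. Given $u$, its $v$th coordinate has variance at least $4\Sigma_{uv}^2$. So some outcome increases $J$ by at least $4\epsilon\,\mathbb E_{u,v}\Sigma_{uv}^2$.

Start from an optimal vector in $K_r$ and take $r$ such steps. Throughout, $\frac12-\epsilon\le J\le\frac12+\epsilon$. Hence at some step we have a pair $(x,\Sigma)$ with
$$\mathbb E_{u,v}\Sigma_{uv}^2\le\frac1{2r},\qquad\bar x\ge\tfrac12-2\epsilon .$$

At most $2m^\ell$ sets $S$ have $\deg S<\ell$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_{\deg S<\ell}\widehat\Sigma(S)\le\sqrt{m^\ell/r}\le\frac1{32}.$$
The set $\{u:x_u>1/2\}$ is independent, so
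$$\mathbb E_u\left|x_u-\tfrac12\right|\le\left(\tfrac12-\bar x\right)+\frac\alpha n\le\frac5{16}.$$
Therefore
$$\sum_S\widehat\Sigma(S)=\mathbb E_u\,x_u(1-x_u)\ge\frac14-\frac12\,\mathbb E_u\left|x_u-\tfrac12\right|\ge\frac3{32}.$$
The sets with $\deg S\ge\ell$ thus contribute at least $1/16$.

The matrix $Z=(xx^T+\Sigma)/\bar x$ is feasible, and $\widehat Z(S)\ge\widehat\Sigma(S)/\bar x$. Its spectrum satisfies $c_0\ge\bar x\ge\frac12-2\epsilon$ and
$$\sum_{j\ge\ell}c_j\ge\frac1{16\bar x}\ge\frac{1-\bar x}4\ge\frac{1-c_0}4 .\qquad∎$$

## 6. Discussion and open problems.

For nearly antipodal even distances, the two sides of the integrality gap depend on different statistics of $D$. Whether large independent sets exist depends only on the largest defect, while the limiting SDP value depends only on the sum of the defects. For a given $\gamma$, that sum ranges from $\gamma$ for one distance to about $\gamma^2m/4$ for the full band. The graphs of [8] lie at one end of this range, and Corollary 1 says how far one can move from that end.

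Several questions remain. The bounds of Theorem 3 agree up to a constant factor when $\sigma/\gamma\ge m^{\Omega(1)}$, but for a bounded number of distances they can differ by a factor of order $\log m$. We do not know the true order in that case. Also, Theorem 3(c) only brings the gap below $2-c$. It does not show that $m^{O(1+1/\sigma)}$ rounds bring it close to 1.

We have a closed form for $\Psi$ only at the points $\pi^2/(16y)$ with $y$ odd. That formula cannot hold for all $s$, because $\Psi(s)\le e^{-2s}$. It would be interesting to find the optimal series for large $s$, and to know whether $\varepsilon_r$ obeys a limit law for fixed $r$. Finally, we have not treated sets that mix even and odd distances.

## Appendix A. Proof of Lemma 1.

Let $k=\gamma m$ and $d=m-k$. The points with fewer than $d/2$ negative coordinates form an independent set. Its density is bounded away from 0 along any subsequence with $k=O(\sqrt m)$. This proves the first claim.

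For the converse we combine the Frankl–Wilson argument [7] with a decomposition into primes, an idea used by Keevash and Long [13]. We need two published results.

- Every large odd integer $N$ is a sum of three primes, each of size $(\frac13+o(1))N$ [2].
- The independence ratio of a direct product of vertex-transitive graphs is the largest independence ratio of a factor [24].

For large $m$ we can write $d/2$ as a sum of three or four odd primes $p_i\ge d/12$. (If $d/2$ is even, first subtract a prime between $d/10$ and $d/5$.) Split $k$ into the same number of integers $k_i\ge\lfloor k/4\rfloor$, and put $m_i=2p_i+k_i$. Since $\gamma\le1/8$, we have $k_i<2p_i$, and so $m_i<4p_i$.

Let $H_i$ be the graph on $\{0,1\}^{m_i}$ joining points at distance $2p_i$. Consider an independent set of $H_i$ whose points all have weights of the same parity. No distance between distinct points of this set is divisible by $p_i$. So the functions $1-d_H(u,\cdot)^{p_i-1}$, for $u$ in the set, are linearly independent over $\mathbb F_{p_i}$. They are multilinear polynomials of degree less than $p_i$. By Hoeffding's inequality, the independence ratio of $H_i$ is therefore at most
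$$2\cdot2^{-m_i}\sum_{j<p_i}\binom{m_i}j\le2e^{-k_i^2/(2m_i)}.$$

The direct product of the $H_i$ is isomorphic to a spanning subgraph of $G_m^D$. Hence $\alpha(G_m^D)/n\le2\exp(-\lfloor k/4\rfloor^2/(2m))$, which tends to 0 when $\gamma\sqrt m\to\infty$. ∎

## Appendix B. Proof of Lemma 2.

Put
$$\nu_u=\min\left\{\frac{z_u-q}{1-q},\ \frac{z_u-q}q\right\}\in[-1,1].$$
The minimum is the first expression when $z_u\ge q$, and the second otherwise. For an edge $uv$ with $z_u\ge z_v$, condition (4) reads $qz_u+(1-q)z_v\le q$. Hence
$$\nu_u+\nu_v\le\frac{z_u-q}{1-q}+\frac{z_v-q}q\le0 .$$

Choose $\tau$ uniformly in $(0,1)$. Round $z_u$ to 1 if $\nu_u>\tau$, to 0 if $\nu_u<-\tau$, and to $q$ otherwise. The expected value of the rounded coordinate is $z_u$. If one endpoint of an edge is rounded to 1, then the other is rounded to 0. Since $2q\le1$, every outcome is a $q$-vector. ∎
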